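\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cv}{\rightsquigarrow}

\begin{document}
\title{\bf The mesh limit of the block alternating splitting iteration: optimal parameters and false convergence of GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.} We study the block alternating splitting iteration (BASI) for time-periodic parabolic control as the mesh size tends to zero. The real target, the cost parameter and the frequency are fixed, and the initial guess is zero. On quasi-uniform meshes, with the iteration parameter on the scale of the mass matrix, the residual history converges along subsequences. The limit remembers the mesh through the spectral measure of the mass matrix at the vector of ones. The support of this measure gives the exact worst-case convergence factor of the limit and its optimal parameter. For uniform multilinear elements in $d$ dimensions, this parameter is $3^{d/2}$ times the minimizer of the limiting spectral radius. An arbitrarily small random displacement of the grid lines moves it back close to that minimizer. We also prove false convergence of GMRES with BASI as a left preconditioner. On every periodic mesh whose measure is not a point mass, and for Dirichlet eigenfunctions as targets with finitely many eigenvalues excepted, the preconditioned residual of the second iterate tends to zero but its error does not.

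\noindent\hrulefill

\section{Introduction}\label{Sec1}
Let $\Omega\subset\mathbb R^d$ be a bounded domain. Distributed control of the heat equation towards a time-harmonic target $y_d(x)e^{i\omega t}$, with cost parameter $\nu>0$, leads to the problem
\[
\min_{y,v}\ \frac12\int_\Omega|y-y_d|^2dx+\frac\nu2\int_\Omega|v|^2dx,
\qquad i\omega y-\Delta y=v\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega .
\]
Let $M,K\in\mathbb R^{m\times m}$ be the mass and stiffness matrices on a mesh of size $h$, and let $y_h$ be the coefficient vector of the discrete target. The optimality system is \cite{KSZ}
\begin{equation}\label{MAIN}
\begin{pmatrix}M&\sqrt\nu(K-i\omega M)\\ \sqrt\nu(K+i\omega M)&-M\end{pmatrix}\mathbf x=\begin{pmatrix}My_h\\0\end{pmatrix}.
\end{equation}
Splitting methods for \eqref{MAIN} include the BAS iteration of Zheng et al.\ \cite{ZZZ} and the ASSS iteration of Salkuyeh \cite{Sal}. Salkuyeh and Pourbagher \cite{SP} multiplied \eqref{MAIN} by a scaled unitary matrix and obtained
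\begin{equation}\label{EQ2}
\tilde{\mathbf A}\mathbf x\equiv(\theta\mathbf M+\sqrt{\nu\theta}\,\mathbf{SK})\mathbf x=\mathbf c\otimes My_h\equiv\tilde{\mathbf b}.
\end{equation}
Here $\theta=1+\nu\omega^2$, $\mathbf M=I_2\otimes M$, $\mathbf K=I_2\otimes K$, $\mathbf S=S_0\otimes I$, and
\[
S_0=\frac1{\sqrt\theta}\begin{pmatrix}-i\omega\sqrt\nu&1\\-1&i\omega\sqrt\nu\end{pmatrix},\qquad
\mathbf c=\begin{pmatrix}1\\ i\omega\sqrt\nu\end{pmatrix}.
\]
Their BASI method reads
\begin{equation}\label{BASI}
\left\{\begin{aligned}
(\alpha\mathbf I+\theta\mathbf M)\mathbf x^{(k+\frac12)}&=(\alpha\mathbf I-\sqrt{\nu\theta}\,\mathbf{SK})\mathbf x^{(k)}+\tilde{\mathbf b},\\
(\alpha\mathbf I+\sqrt{\nu\theta}\,\mathbf K)\mathbf x^{(k+1)}&=(\alpha\mathbf I+\theta\mathbf{SM})\mathbf x^{(k+\frac12)}-\mathbf S\tilde{\mathbf b}.
\end{aligned}\right.
\end{equation}
They proved that its iteration matrix $\mathbf P_\alpha$ has spectral radius below one for all $\alpha>0$. They also proposed the parameter $\alpha_{est}=\theta\|M\|_F/\sqrt m$ and the use of GMRES on
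\begin{equation}\label{Precon}
\mathbf B_\alpha^{-1}\tilde{\mathbf A}\mathbf x=\mathbf B_\alpha^{-1}\tilde{\mathbf b},\qquad
\mathbf B_\alpha^{-1}=\alpha(\alpha\mathbf I+\sqrt{\nu\theta}\,\mathbf K)^{-1}(\mathbf I-\mathbf S)(\alpha\mathbf I+\theta\mathbf M)^{-1}.
\end{equation}

The ASSS method is the real form of \eqref{BASI}, with parameter $\alpha/\theta$, and both reduce to the MHSS method of Bai, Benzi and Chen \cite{BBC1}. The theory of these methods recommends $\alpha^*=\theta\sqrt{\lambda_{\min}(M)\lambda_{\max}(M)}$ \cite{BBC1,Sal}. For the test problem of \cite{SP}, this value is about $\theta h^2/3$, and it does minimize the spectral radius asymptotically. Yet for $h=2^{-7}$, $\nu=10^{-2}$ and small $\omega$, the counts reported there are $57$, $46$ and $40$ iterations for $\alpha/(\theta h^2)\approx1/3$, $1/2$ and $0.82$. The spectral radius predicts about $59$, $78$ and $117$, in the opposite order. This suggests a question. {\it What does the iteration \eqref{BASI} converge to when the target is fixed and the mesh is refined?} The answer is not evident, because the shift $\alpha\mathbf I$ counts nodes and need not discretize any operator on $L^2(\Omega)$.

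Some related effects are known. Special right-hand sides can speed up the conjugate gradient method \cite{BK}. Euclidean inner products make optimization methods mesh dependent, and Schwedes et al.\ \cite{SFH} bound this effect through the condition number of $M$. A preconditioned residual can be a misleading measure of accuracy \cite{Wat,CLS}, and Matalon and Spillane \cite{MS} construct matrices with arbitrarily prescribed convergence curves for left and right preconditioned GMRES. We know of no earlier description of the mesh limit of \eqref{BASI} or of MHSS. Our tools are borrowed from homogenization. The measure in Lemma \ref{L2} is built like the H-measures of Tartar \cite{Tar2} and G\'erard \cite{Ger}, and we use convergence in varying Hilbert spaces as in \cite{KS}.

We write $\rho(\cdot)$ for the spectral radius, $\one$ for a vector of ones, and $\langle z,z'\rangle_D=z'^HDz$ for the inner product defined by a symmetric positive definite matrix $D$. A bar denotes complex conjugation. We also put
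\[
\eps=\sqrt{\nu/\theta},\qquad g(\lambda)=\frac1{1+\lambda},\qquad u(\lambda)=\frac{1+i\lambda}{1+\lambda}.
\]
Targets are real and nonzero, initial guesses are zero, and arithmetic is exact. The parameters $\nu$ and $\omega$ are fixed except in Theorem \ref{T5}, and $h\to0$ is taken before $k\to\infty$.

In Section \ref{Sec2} we construct the limit iteration. Its convergence factor is determined by a part of the spectrum of $M$, which we call the visible spectrum. In Section \ref{Sec3} we show that GMRES on \eqref{Precon} can stop with a wrong answer for standard elements on periodic meshes, although the eigenvalues of the preconditioned matrix stay in a fixed disc that excludes the origin. In Section \ref{Sec4} we find the optimal parameter of the limit, and in Section \ref{Sec5} we return to the counts above.

\section{The limit of the BASI method}\label{Sec2}
It costs nothing to replace $\alpha\mathbf I$ in \eqref{BASI} by $\theta I_2\otimes D$, where $D$ is a positive diagonal matrix. The original method is the case $D=(\alpha/\theta)I$. We denote by $\res_{k,h}$ the relative residual of \eqref{MAIN} after $k$ steps, in the norm defined by $I_2\otimes D^{-1}$. For the original method this is the Euclidean relative residual. Define
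\[
\cM=D^{-1}M,\quad G_h=(D+\eps K)^{-1}D,\quad V_h=(1+i)G_h-iI,\quad T_h=u(\cM)V_h,
\]
and $z_h^0=(I-g(\cM))y_h$. The matrices $\cM$ and $G_h$ are self-adjoint for $\langle\cdot,\cdot\rangle_D$.

The matrix $S_0$ is skew-Hermitian with eigenvalues $\pm i$. Write $\mathbf c/\theta=\mathbf c_++\mathbf c_-$ with $S_0\mathbf c_\pm=\pm i\mathbf c_\pm$. These two vectors are orthogonal. They are both nonzero, since $S_0\mathbf c=(0,-\sqrt\theta)^T$ is not parallel to $\mathbf c$. For $w\in\mathbb C^m$ put $\iota w=\mathbf c_+\otimes w+\mathbf c_-\otimes\bar w$.

\begin{lemma}\label{L1}
Let $A=M+i\eps K$. The solution of \eqref{MAIN} is $\iota(A^{-1}My_h)$, and
\begin{equation}\label{resh}
\res_{k,h}=\frac{\|(I+\cM)T_h^kz_h^0\|_D}{\|\cM y_h\|_D}.
\end{equation}
For $D=(\alpha/\theta)I$, the Krylov vectors of \eqref{Precon} are
\begin{equation}\label{kry}
(\mathbf B_\alpha^{-1}\tilde{\mathbf A})^j\mathbf B_\alpha^{-1}\tilde{\mathbf b}=\iota\big((1-i)G_h(I-T_h)^jz_h^0\big).
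\end{equation}
\end{lemma}
\begin{proof}
The map $\iota$ is real-linear and multiplies the norms in question by a constant. It satisfies $\mathbf S\iota w=\iota(iw)$ and $(I_2\otimes R)\iota w=\iota(Rw)$ for real $R$. Hence $\tilde{\mathbf A}\iota w=\theta\iota(Aw)$ and $\tilde{\mathbf b}=\theta\iota(My_h)$, and $\mathbf x^{(k)}=\iota w^{(k)}$, where
\begin{align*}
(D+M)w^{(k+\frac12)}&=(D-i\eps K)w^{(k)}+My_h,\\
(D+\eps K)w^{(k+1)}&=(D+iM)w^{(k+\frac12)}-iMy_h .
\end{align*}
Put $z^{(k)}=(D+M)^{-1}(My_h-Aw^{(k)})$, so that $z^{(0)}=z_h^0$. Elimination of the half step gives $w^{(k+1)}-w^{(k)}=(1-i)G_hz^{(k)}$. Since $D^{-1}AG_h=\cM G_h+i(I-G_h)$ and $1+iu=(1+i)g$, we have
\begin{equation}\label{Nh}
(1-i)(D+M)^{-1}AG_h=(1+i)\big(g(\cM)-u(\cM)G_h\big)=I-T_h .
\end{equation}
Thus $z^{(k+1)}=T_hz^{(k)}$, which proves \eqref{resh}. Finally, $\theta\mathbf B_\alpha^{-1}\iota r=\iota((1-i)G_h(D+M)^{-1}r)$, and \eqref{kry} follows from \eqref{Nh}.
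\end{proof}

Now let $h\to0$ along a sequence. Let $\phi_1,\dots,\phi_m\in H_0^1(\Omega)$ be the real basis functions, with nodes $P_j\in\overline\Omega$, and write $\psi_h=(\psi(P_j))_j$ for a continuous function $\psi$. We assume the following, with constants independent of $h$.
\begin{itemize}
\item[(A1)] Each $\phi_j$ is supported within distance $Ch$ of $P_j$, each row of $M$ has at most $C$ nonzero entries, and $\operatorname{tr}M\le C$.
\item[(A2)] For $\psi\in C_c^\infty(\Omega)$ we have $\sum_j\psi(P_j)\phi_j\to\psi$ in $H^1(\Omega)$. The discrete targets converge to $y_d$ in $L^2(\Omega)$.
\item[(A3)] The spectrum of $\cM$ lies in an interval $\Lambda=[c_1,c_2]\subset(0,\infty)$.
\end{itemize}
These conditions hold for Lagrange elements and B-splines of fixed degree on quasi-uniform meshes when $\alpha/\theta$ is of order $h^d$. This covers both $\alpha^*$ and $\alpha_{est}$. With $D=\diag(M\one)$, they hold for linear elements on all shape-regular meshes.

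\begin{lemma}\label{L2}
Under {\rm(A1)} and {\rm(A3)} there are a subsequence and a finite positive measure $\mu$ on $\overline\Omega\times\Lambda$ such that, for all $\psi,\chi\in C(\overline\Omega)$ and $f\in C(\Lambda)$,
\begin{equation}\label{mu}
\langle f(\cM)\psi_h,\chi_h\rangle_D\longrightarrow\int\psi(x)\overline{\chi(x)}f(\lambda)\,d\mu(x,\lambda).
\end{equation}
Moreover, with $\Psi=\diag(\psi_h)$, we have $\|\Psi f(\cM)-f(\cM)\Psi\|_D\to0$.
\end{lemma}
\begin{proof}
The entries of $D^{-1/2}MD^{-1/2}$ are bounded by $c_2$. By (A1) and uniform continuity, its commutator with $\Psi$ has at most $C$ nonzero entries in each row and column, and they tend to zero uniformly. This proves the last assertion for $f(\lambda)=\lambda$. It follows for polynomials, and then for continuous $f$ by approximation.

Since $\|\one\|_D^2=\operatorname{tr}D\le C/c_1$, the bilinear forms $\ell_h(\psi,f)=\langle\Psi f(\cM)\one,\one\rangle_D$ are uniformly bounded on $C(\overline\Omega)\times C(\Lambda)$. By separability, a subsequence converges pointwise to a bounded form $\ell$. If $\psi,f\ge0$, then
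\[
\ell(\psi,f)=\lim\langle\Psi\sqrt f(\cM)\one,\sqrt f(\cM)\one\rangle_D\ge0 .
\]
Suppose that a finite sum $F=\sum_l\psi_l(x)f_l(\lambda)$ is nonnegative. Take a continuous partition of unity $\{\chi_n\}$ on $\overline\Omega$ and points $Q_n\in\operatorname{supp}\chi_n$. Then
\[
0\le\sum_n\ell\big(\chi_n,F(Q_n,\cdot)\big)=\sum_l\ell\Big(\sum_n\psi_l(Q_n)\chi_n,f_l\Big),
\]
and the right side tends to $\sum_l\ell(\psi_l,f_l)$ as the partition is refined. So $\ell$ defines a positive functional on a dense subspace of $C(\overline\Omega\times\Lambda)$ that contains the constants. The Riesz theorem gives $\mu$. The left side of \eqref{mu} equals $\ell_h(\psi\bar\chi,f)+o(1)$.
\end{proof}

From now on we work along this subsequence and restrict $\mu$ to $\Omega\times\Lambda$. The support $\Sigma$ of its $\lambda$-marginal is the {\it visible spectrum}. Taking $f(\lambda)=\lambda$ in \eqref{mu} and using (A2), we get
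\begin{equation}\label{marg}
\int\lambda|\psi|^2d\mu=\int_\Omega|\psi|^2dx,\qquad\psi\in C_c^\infty(\Omega).
\end{equation}
Hence the $x$-marginal of $\mu$ has a density between $1/c_2$ and $1/c_1$. We may therefore regard $L^2(\Omega)$, with an equivalent norm, as the subspace of $\cH=L^2(\mu)$ of functions independent of $\lambda$. For $z\in\cH$ define $Gz\in H^1_0(\Omega)$ by
\begin{equation}\label{G}
\langle Gz,\psi\rangle_\mu+\eps\int_\Omega\nabla Gz\cdot\nabla\bar\psi\,dx=\langle z,\psi\rangle_\mu,\qquad\psi\in H_0^1(\Omega).
\end{equation}
The operator $G$ is self-adjoint on $\cH$, satisfies $0\le G\le I$, and is compact by Rellich's theorem. Functions of $\lambda$ act on $\cH$ by multiplication.

\medskip
\noindent{\bf The limit iteration.} {\it Start from $z^0=(1-g)y_d\in\cH$, and apply repeatedly
\[
T=u\,\big((1+i)G-iI\big).
\]}

To compare vectors with elements of $\cH$, consider finite sums $F=\sum_l\psi_l(x)f_l(\lambda)$ with $\psi_l\in C_c^\infty(\Omega)$ and $f_l\in C(\Lambda)$. They are dense in $\cH$. The vectors $F_h=\sum_lf_l(\cM)\psi_{l,h}$ depend linearly on $F$, and $\|F_h\|_D\to\|F\|_\mu$ by \eqref{mu}. We write $z_h\cv z$ if for every $\delta>0$ there is such an $F$ with
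\[
\|z-F\|_\mu<\delta\quad\text{and}\quad\limsup_{h\to0}\|z_h-F_h\|_D<\delta .
\]
This convergence respects linear combinations and norms, and so also inner products.

\begin{theorem}\label{T1}
Assume {\rm(A1)--(A3)}. Along the subsequence of Lemma \ref{L2} we have $z_h^0\cv z^0$. If $z_h\cv z$, then $G_hz_h\cv Gz$ and $f(\cM)z_h\cv fz$ for $f\in C(\Lambda)$. Consequently, for every $k$,
\[
\lim_{h\to0}\res_{k,h}=\res_k(y_d):=\frac{\|(1+\lambda)T^k(1-g)y_d\|_\mu}{\|\lambda y_d\|_\mu}.
\]
\end{theorem}
\begin{proof}
The assertion on $f(\cM)$ follows from $f(\cM)F_h=(fF)_h$ and $\|f(\cM)\|_D\le\max_\Lambda|f|$.

Suppose that finite element functions with coefficient vectors $w_h$ converge to $w$ in $L^2(\Omega)$. For $\psi\in C_c^\infty(\Omega)$, (A2) and (A3) give
\[
\limsup\|w_h-\psi_h\|_D\le c_1^{-1/2}\lim\|w_h-\psi_h\|_M=c_1^{-1/2}\|w-\psi\|_{L^2(\Omega)} .
\]
So $w_h\cv w$. In particular $y_h\cv y_d$, and hence $z_h^0\cv z^0$.

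Now let $z_h\cv z$ and $w_h=G_hz_h$. The identity $\|w_h\|_D^2+\eps\|w_h\|_K^2=\langle z_h,w_h\rangle_D$ shows that the corresponding finite element functions are bounded in $H_0^1(\Omega)$. Any subsequence has a further subsequence that converges to some $w$, weakly in $H_0^1$ and strongly in $L^2$. Along it $w_h\cv w$. For $\psi\in C_c^\infty(\Omega)$, (A2) lets us pass to the limit in
\[
\langle w_h,\psi_h\rangle_D+\eps\langle w_h,\psi_h\rangle_K=\langle z_h,\psi_h\rangle_D .
\]
The result is \eqref{G}, so $w=Gz$. The limit does not depend on the subsequence, and so $G_hz_h\cv Gz$. The last assertion follows from \eqref{resh}.
\end{proof}

Unrolling the limit iteration gives
\begin{equation}\label{duh}
T^kz^0=(-iu)^kz^0+(1+i)\sum_{j<k}(-iu)^{k-1-j}u\,GT^jz^0 .
\end{equation}
Up to the factor $1-i$, the functions $GT^jz^0$ are the limits of the increments $w^{(j+1)}-w^{(j)}$. Applying $G$ to \eqref{duh} shows that each increment depends in general on all the earlier ones. This is a counterpart, in the iteration index, of the memory effects found by Tartar \cite{Tar1}.

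We call the limit {\it homogeneous} if $\mu=dx\otimes\tau$ for a measure $\tau$ on $\Lambda$. Then $\int\lambda\,d\tau=1$ by \eqref{marg}. Put $\tau_0=\tau(\Lambda)$ and $\Pi f=\tau_0^{-1}\int f\,d\tau$. If $e$ is a Dirichlet eigenfunction, $-\Delta e=\kappa e$, then the subspace $e\otimes L^2(\tau)$ reduces $T$, and on it
\begin{equation}\label{mode}
G=\gamma\Pi,\qquad I-T=(1+i)(g-\gamma u\Pi),\qquad\gamma=\frac{\tau_0}{\tau_0+\eps\kappa}.
\end{equation}

Periodic meshes are the basic example. Let $\Omega=(0,1)^d$ and $\alpha/(\theta h^d)\to a>0$. Suppose that, outside a boundary layer of width $O(h)$, the basis consists of the $h\mathbb Z^d$-translates of finitely many rescaled functions. Let $M_0$ be the mass matrix of the unit cell with periodic boundary conditions. For a polynomial $f$, the vector $f(h^{-d}M)\one$ is the periodic extension of $f(M_0)\one$ outside a layer of width $O(h)$. So $\ell_h(\psi,f)$ is a Riemann sum up to $o(1)$, and the limit is homogeneous with
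\begin{equation}\label{per}
\int f\,d\tau=a\,\one^Tf(M_0/a)\one .
\end{equation}

\begin{theorem}\label{T2}
Assume {\rm(A1)--(A3)}. Let $R_k=\sup_{y_d}\res_k(y_d)$ and
\[
\eta_*=\max_{\lambda\in\Sigma}|u(\lambda)|=\max_{\lambda\in\Sigma}\frac{\sqrt{1+\lambda^2}}{1+\lambda}.
\]
\begin{itemize}
\item[\rm(i)] We have $R_k\le\frac{1+\max\Sigma}{1+\min\Sigma}\,\eta_*^k$ and $\lim_kR_k^{1/k}=\eta_*$. For a dense $G_\delta$ set of real targets in $L^2(\Omega)$, $\limsup_k\res_k(y_d)^{1/k}=\eta_*$.
\item[\rm(ii)] We have $R_k\ge2^{-k/2}$. For $k\ge1$, equality holds if and only if $D$ is asymptotically the lumped mass matrix, in the sense that $\|\Psi(D^{-1}M\one-\one)\|_D\to0$ for all $\psi\in C_c^\infty(\Omega)$.
\item[\rm(iii)] If the limit is homogeneous and $\lambda_0$ is a non-isolated point of $\Sigma$, then every target satisfies $\limsup_k\res_k(y_d)^{1/k}\ge|u(\lambda_0)|$.
\end{itemize}
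\end{theorem}
\begin{proof}
(i) The operator $(1+i)G-iI$ is normal, with spectrum in the segment from $-i$ to $1$. So $\|T\|\le\eta_*$, and the upper bound follows because $1-g=\lambda/(1+\lambda)$.

For the lower bound take the targets $\operatorname{sign}\sin(nx_1)$. They have modulus one almost everywhere and tend weakly to zero as $n\to\infty$. By \eqref{duh}, $T^k-(-iu)^k$ is compact. Therefore
\begin{equation}\label{low}
R_k^2\ge\int|u|^{2k}\lambda^2d\mu\Big/\int\lambda^2d\mu .
\end{equation}
The $2k$-th root of the right side tends to $\eta_*$. For $0<\eta<\eta_*$, the operators $y\mapsto\eta^{-k}(1+\lambda)T^k(1-g)y$ are thus unbounded in norm. By the Banach--Steinhaus theorem they are unbounded at every point of a dense $G_\delta$ set. We intersect these sets along a sequence $\eta\uparrow\eta_*$.

(ii) We have $|u|\ge2^{-1/2}$, with equality only at $\lambda=1$. By \eqref{low} and (i), $R_k\ge2^{-k/2}$, with equality for $k\ge1$ exactly when $\Sigma=\{1\}$. This is the stated condition, since Lemma \ref{L2} gives $\|\Psi(\cM-I)\one\|_D^2\to\int|\psi|^2(\lambda-1)^2d\mu$.

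(iii) Choose an eigenfunction $e$ that is not orthogonal to $y_d$, and restrict $T$ to $e\otimes L^2(\tau)$. It suffices to rule out
\[
r:=\limsup_k\|T^k(1-g)\|_{L^2(\tau)}^{1/k}<|u(\lambda_0)| .
\]
Put $b_j=(1+i)\gamma\,\Pi T^j(1-g)$. The function $\Gamma(\zeta)=\sum_{j\ge0}b_j\zeta^{-j-1}$ is holomorphic for $|\zeta|>r$ and vanishes at infinity. By \eqref{duh},
\[
(-iu)^{-k}T^k(1-g)=1-g+u\sum_{j<k}b_j(-iu)^{-j-1}.
\]
If $r<|u(\lambda_0)|$, the left side tends to zero in $L^2(\tau)$ on a neighbourhood of $\lambda_0$. Hence $\Gamma(-iu)=-(1-g)/u$ almost everywhere there, and by continuity at all points of $\Sigma$ near $\lambda_0$. Since $1-g=(u-1)/(i-1)$, this says that
\[
\Gamma(\zeta)=\frac{1+i/\zeta}{1-i}
\]
on a set that accumulates at $-iu(\lambda_0)$. By the identity theorem the formula holds for all $|\zeta|>r$. This contradicts $\Gamma(\infty)=0$.
\end{proof}

\section{The BASI preconditioner}\label{Sec3}
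The eigenvalues of $\mathbf B_\alpha^{-1}\tilde{\mathbf A}$ lie in the disc with centre $1$ and radius $\max_\Lambda|u|<1$, by the bound in \cite[Theorem 1]{SP}. However, the factor $G_h$ in \eqref{kry} averages out the variable $\lambda$. The preconditioned residual therefore sees only one average of the state of the limit iteration. GMRES can annihilate this average without solving the system.

\begin{theorem}\label{T3}
Let $D=(\alpha/\theta)I$ and assume {\rm(A1)--(A3)}. Suppose that the limit is homogeneous and that $\Sigma$ has more than one point. For all but finitely many Dirichlet eigenvalues $\kappa$, the following holds when $y_d$ is an eigenfunction for $\kappa$, GMRES is applied to \eqref{Precon}, and $h\to0$.
\begin{itemize}
\item[\rm(i)] The relative preconditioned residual has a positive limit at step one and tends to zero at step two.
\item[\rm(ii)] The relative $L^2$ error of the second iterate, with respect to the solution of \eqref{MAIN}, tends to a number $E(\kappa)>0$.
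\end{itemize}
Moreover, with $\beta_j=\int\lambda(1+\lambda)^{-j}d\tau$,
\begin{equation}\label{err}
\lim_{\kappa\to\infty}E(\kappa)\ge1-\beta_1^2/\beta_2>0 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\mathbf v_j$ denote the vectors \eqref{kry}. The second iterate is $q_0\mathbf v_0+q_1\mathbf v_1$, where $q_0,q_1\in\mathbb C$ minimize $\|\mathbf v_0-q_0\mathbf v_1-q_1\mathbf v_2\|_2$. By Theorem \ref{T1} and \eqref{mode},
\[
(1-i)G_h(I-T_h)^jz^0_h\cv(1-i)\gamma\,p_j\,y_d,\qquad p_j=(1+i)^j\,\Pi(g-\gamma u\Pi)^j(1-g).
\]
Each $p_j$ is a polynomial in the real variable $\gamma$. The limits of all the $\mathbf v_j$ lie in the plane spanned by $\mathbf c_+\otimes y_d$ and $\mathbf c_-\otimes y_d$. After rescaling these two vectors, the limit of $\mathbf v_j$ has the coordinates $(p_j,\bar p_j)$.

Assume for the moment that
\begin{equation}\label{nd}
\operatorname{Im}(\bar p_0p_1)\ne0,\qquad\operatorname{Im}(\bar p_1p_2)\ne0 .
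\end{equation}
The first condition makes the limits of $\mathbf v_0$ and $\mathbf v_1$ independent, which proves the claim about step one. By the second, the limits of $\mathbf v_1$ and $\mathbf v_2$ span the plane. So the normal equations of step two, scaled by $\alpha/\theta$, have a nonsingular limit, and the relative residual tends to zero. The coefficients converge to the unique solution of
\begin{equation}\label{q}
p_0=q_0p_1+q_1p_2,\qquad\bar p_0=q_0\bar p_1+q_1\bar p_2 .
\end{equation}
This solution is real, and it is rational in $\gamma$.

By (A2) and C\'ea's lemma, the finite element function with coefficients $A^{-1}My_h$ converges to $y_d/(1+i\eps\kappa)$. Since $\gamma\eps\kappa=\tau_0(1-\gamma)$, the relative error of the second iterate tends to $|\Phi(\gamma)|$, where
\[
\Phi(\gamma)=1-(1-i)\big(\gamma+i\tau_0(1-\gamma)\big)(q_0p_0+q_1p_1).
\]

We now evaluate these functions at $\gamma=0$. There $\tau_0p_j=(1+i)^j\beta_{j+1}$, so both conditions \eqref{nd} hold. The system \eqref{q} gives $q_0=\beta_1/\beta_2$ and $q_1=-\beta_1/(2\beta_3)$. Hence
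\[
\Phi(0)=1-(1+i)q_0\beta_1-2iq_1\beta_2,\qquad\operatorname{Re}\Phi(0)=1-\beta_1^2/\beta_2 .
\]
The measure $\lambda\,d\tau$ is a probability measure, and $g$ is not constant on its support. So $\beta_1^2<\beta_2$ by the Cauchy--Schwarz inequality. Thus $\Phi$ and the two expressions in \eqref{nd} are rational functions of $\gamma$ that are finite and nonzero at $0$. They have finitely many zeros. Since $\gamma$ decreases strictly to $0$ as $\kappa\to\infty$, the theorem follows.
\end{proof}

So for every sufficiently small tolerance, and all sufficiently fine meshes, GMRES stops after two steps with an error that does not shrink with the tolerance. By \eqref{per}, the theorem applies to every periodic mesh for which $\one$ is not an eigenvector of $M_0$. The error can be large.

\begin{corollary}\label{C1}
For every $E_0<1$ there is a periodic mesh of linear elements on $(0,1)$ such that, with $\alpha=\alpha_{est}$, we have $E(\kappa)>E_0$ for all large eigenvalues $\kappa$.
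\end{corollary}
\begin{proof}
Fix $\delta\in(0,1)$ with $1-\delta>E_0$. Divide the unit cell into one element of length $1-\delta$ and $n$ elements of length $\delta/n$. Then $\alpha_{est}/(\theta h)$ tends to a number $a$ of order $n^{-1/2}$. The short elements contribute a matrix of norm at most $\delta/n$ to $M_0$. So, as $n\to\infty$, two eigenvalues of $M_0$ tend to $(1-\delta)/2$ and $(1-\delta)/6$, and the others are at most $\delta/n$.

Define a probability measure by $\int f\,d\tilde\tau=\one^TM_0f(M_0)\one$. Its first two moments tend to $(1-\delta)^2/2$ and $(1-\delta)^3/4$. Hence its masses at the two large eigenvalues tend to $1-\delta$ and $0$. By \eqref{per}, $\beta_j=\int(1+s/a)^{-j}d\tilde\tau(s)$. Since $a\to0$ and $na\to\infty$, we get $\beta_1,\beta_2\to\delta$. The lower bound in \eqref{err} therefore exceeds $E_0$ for large $n$.
\end{proof}

The effect cannot occur in the experiments of \cite{SP}. There $M$ and $K$ commute, so $\mathbf B_\alpha^{-1}\tilde{\mathbf A}$ is normal and well conditioned. On other meshes it is avoided by preconditioning on the right, since GMRES then minimizes the true residual.

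\section{Parameter estimation}\label{Sec4}
Consider the original method on quasi-uniform meshes, with $\alpha/(\theta h^d)\to a>0$. Let $\Sigma_1$ be the visible spectrum for $a=1$, and let $s_-$ and $s_+$ be its least and greatest points. For general $a$ we have $\Sigma=\Sigma_1/a$. Since
\[
|u(\lambda)|^2=1-\frac1{1+\cosh\log\lambda},
\]
the factor $\eta_*$ of Theorem \ref{T2} has the unique minimizer
\begin{equation}\label{aopt}
a_{opt}=\sqrt{s_-s_+},\qquad\text{with}\quad\eta_*=\big|u\big(\sqrt{s_+/s_-}\big)\big| .
\end{equation}
This is the formula for $\alpha^*$ with the spectrum replaced by the visible spectrum. On a periodic mesh, \eqref{per} shows that $\Sigma_1$ consists of the eigenvalues of $M_0$ whose eigenspaces are not orthogonal to $\one$.

For multilinear ($Q_1$) elements on a uniform grid we have $M_0=1$. Hence
\begin{equation}\label{unif}
\eta_*=\frac{\sqrt{1+a^2}}{1+a},\qquad a_{opt}=1 .
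\end{equation}
The spectral radius behaves differently. The discrete sine vectors diagonalize both $M$ and $K$. The eigenvalues of $h^{-d}M$ fill $[3^{-d},1]$, and at each fixed nonzero grid frequency the eigenvalue of $V_h$ tends to $-i$. Therefore
\begin{equation}\label{rho}
\lim_{h\to0}\rho(\mathbf P_\alpha)=\max_{3^{-d}\le s\le1}|u(s/a)|,
\end{equation}
which is least at $a=3^{-d/2}$. The estimate $\alpha_{est}$ corresponds to $a=2^{-d/2}$. By \eqref{unif} it is strictly better than $\alpha^*$ in the limit, and it is not optimal.

Formula \eqref{unif} also holds for uniform tensor product B-splines of any degree $p$ and maximal smoothness, because again $M_0=1$. In one dimension the symbol of $h^{-1}M$ at the frequency $\pi$ is $\sum_{n\in\mathbb Z}(2/((2n+1)\pi))^{2p+2}$. So $\alpha^*$ corresponds to a value of $a$ that is exponentially small in $p$, and its factor $\eta_*\ge1-a$ is exponentially close to one. The choice $a=1$ gives $\eta_*=2^{-1/2}$ for all $p$ and $d$.

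The next theorem shows that this gain is destroyed by any amount of randomness in the grid. Let $0<\delta<1/2$, and let $\xi=(\xi_j)_{j\in\mathbb Z}$ be independent and uniform on $[-\delta,\delta]$. On $(0,1)^d$ we use $Q_1$ elements whose interior grid lines in each direction are at $h(j+\xi_j)$, $0<j<1/h$.

\begin{theorem}\label{T4}
For these meshes the limit is almost surely homogeneous, with a deterministic measure $\tau$, and
\[
[3^{-d},1]\subseteq\Sigma_1\subseteq\big[3^{-d}(1-\delta)^d,(1+\delta)^d\big].
\]
Hence $(1-\delta)^{d/2}\le3^{d/2}a_{opt}\le(1+\delta)^{d/2}$. For every $a>0$ and every target, $\limsup_k\res_k(y_d)^{1/k}$ is at least the right side of \eqref{rho}.
\end{theorem}
\begin{proof}
The last two assertions follow from the inclusions, by \eqref{aopt} and Theorem \ref{T2}(iii). So let $a=1$. The matrix $M$ is a Kronecker product of one-dimensional mass matrices. Testing \eqref{mu} with monomials $f$ and product functions shows that homogeneity passes from dimension one to dimension $d$. It also shows that $\tau$ is the image of the product of the one-dimensional measures under multiplication. We may thus assume $d=1$.

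Let $J(\xi)$ be the mass matrix of the grid $(j+\xi_j)_{j\in\mathbb Z}$ on the whole line. It is tridiagonal, and
\begin{equation}\label{row}
(J(\xi)\one)_j=1+\tfrac12(\xi_{j+1}-\xi_{j-1}).
\end{equation}
Each element matrix lies between $1/3$ and $1$ times its lumped version. So the spectra of $J(\xi)$ and $h^{-1}M$ lie in $\Lambda=[(1-\delta)/3,1+\delta]$, which gives the outer inclusion.

For a polynomial $f$, the entries of $f(h^{-1}M)\one$ agree with those of $f(J(\xi))\one$, except for boundedly many near the ends. The latter form a bounded, stationary, finitely dependent sequence. We apply the strong law of large numbers to these sequences for monomials $f$, and to their pairwise products. Almost surely, $\mu=dx\otimes\tau$ with a deterministic $\tau$, and
\begin{equation}\label{exp}
\int|f|^2d\tau=\mathbb E\,\big|(f(J(\xi))\one)_j\big|^2\qquad\text{for all }j .
\end{equation}

If $f$ has degree $n$, a row of $f(J)$ has at most $2n+1$ nonzero entries, and its Euclidean norm is at most $\max_\Lambda|f|$. So $\|f(J)\|_{\ell^\infty\to\ell^\infty}\le\sqrt{2n+1}\max_\Lambda|f|$. For $f\in C^\infty(\Lambda)$, the Chebyshev series of $f(J(\xi))$ therefore converges in this norm, uniformly in $\xi$. It follows that \eqref{exp} holds for smooth $f$, and that $(f(J(\xi))\one)_j$ is continuous on $[-\delta,\delta]^{\mathbb Z}$ with the product topology.

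Suppose that an open interval in $(1/3,1)$ misses $\Sigma_1$. Take a smooth $f_0\not\equiv0$ supported in it, and put $f=(\lambda-1)f_0$. By \eqref{exp}, $f(J(\xi))\one=0$ almost surely. The law of $\xi$ has full support, so by continuity this holds for every $\xi$. Let $\mathbf e_j$ be the unit vectors and choose $\xi=t\mathbf e_0$ with $0<t\le\delta$. Then \eqref{row} gives
\[
0=f_0(J(t\mathbf e_0))\,(J(t\mathbf e_0)-I)\one=\tfrac t2\,f_0(J(t\mathbf e_0))(\mathbf e_{-1}-\mathbf e_1).
\]
Dividing by $t$ and letting $t\to0$, we get $f_0(J(0))(\mathbf e_{-1}-\mathbf e_1)=0$. In Fourier variables this reads $f_0((2+\cos\varphi)/3)\sin\varphi\equiv0$, which contradicts $f_0\not\equiv0$. Since $\Sigma_1$ is closed, it contains $[1/3,1]$.
\end{proof}

In particular, Theorem \ref{T3} applies to these meshes, however small $\delta$ is.

By Theorem \ref{T2}(ii), the factor $2^{-1/2}$ is restored on irregular meshes by shifting with the lumped mass matrix. For such shifts we can also give a bound at finite $h$ that is uniform in $\nu$ and $\omega$. For linear or multilinear elements on shape-regular affine meshes, the matrix $L=\diag(\int\phi_j\,dx)$ satisfies
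\begin{equation}\label{lump}
c_0L\le M\le L,\qquad L-M\le C_0h^2K .
\end{equation}
Indeed, these inequalities hold on each element, where $L-M$ is positive semidefinite and vanishes on constants. On the uniform $Q_1$ grid $L=h^dI$, so the next result covers the original method there.

\begin{theorem}\label{T5}
Assume \eqref{lump}, let $D=aL$ with $a>0$, and put $\eta=\max_{[c_0/a,1/a]}|u|<1$. There is a constant $C$, depending only on $a$, $c_0$ and $C_0$, such that for all $h$, $k$, $\nu$ and $\omega$,
\[
\res_{k,h}\le\Big(\frac{\sqrt{1+a^2}}{1+a}\Big)^k+C(k+1)\eta^k\,h\,\frac{\|y_h\|_K}{\|y_h\|_M}.
\]
If {\rm(A2)} also holds, then $\limsup_{h\to0}\sup_{\nu,\omega}\res_{k,h}\le(\sqrt{1+a^2}/(1+a))^k$.
\end{theorem}
\begin{proof}
Let $\lambda_1=1/a$. For every vector $z$,
\[
\|(\lambda_1I-\cM)z\|_D^2\le\lambda_1z^H(L-M)z\le\lambda_1C_0h^2\|z\|_K^2 .
\]
So $\|f(\cM)z-f(\lambda_1)z\|_D\le C_fh\|z\|_K$ for every Lipschitz function $f$. The matrix $V_h$ is a function of $D^{-1}K$ of modulus at most one. It increases neither $\|\cdot\|_D$ nor $\|\cdot\|_K$.

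The product $(I+\cM)T_h^k(I-g(\cM))y_h$ contains $k+2$ functions of $\cM$. We replace them by their values at $\lambda_1$, one at a time from the right. The factor being replaced always acts on a multiple of some $V_h^jy_h$. Using $\eta\ge2^{-1/2}$, we obtain
\[
\big\|(I+\cM)T_h^kz_h^0-\lambda_1u(\lambda_1)^kV_h^ky_h\big\|_D\le C(k+1)\eta^kh\|y_h\|_K .
\]
Also $\lambda_1\|y_h\|_D\le\|\cM y_h\|_D+Ch\|y_h\|_K$ and $\|\cM y_h\|_D\ge\sqrt{c_0/a}\,\|y_h\|_M$. The first claim now follows from \eqref{resh}. The numerator and denominator of \eqref{resh} are norms of uniformly bounded linear maps applied to $y_h$. So the second claim follows by approximating $y_d$ by functions in $C_c^\infty(\Omega)$.
\end{proof}

Since $2^{-20}<10^{-6}$, the choice $a=1$ reaches the tolerance $10^{-6}$ within $40$ steps for all $\nu$ and $\omega$, once $h$ is small enough for the given target. We do not offer this as a faster solver. The factor $2^{-1/2}$ is known for the non-diagonal shift $D=M$ \cite{BBC2}. Theorem \ref{T2}(ii) identifies the diagonal shifts that reach it in the limit and shows that none does better.

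\section{Numerical results}\label{Sec5}
We report no new runs. We evaluate the formulas above and, for the first example, compare them with published data.

The test problem of \cite{SP} uses $Q_1$ elements on a uniform grid in $(0,1)^2$ and the tolerance $10^{-6}$. Table \ref{Tbl1} lists $\log(10^{-6})/\log\eta$, where $\eta$ is either the limiting spectral radius \eqref{rho} or the factor \eqref{unif}. The last two columns are the counts in Tables 3 and 4 of \cite{SP} for $\nu=10^{-2}$ and $\omega=10^{-4}$.

\begin{table}[ht]
\centering
\caption{Predicted and reported iteration counts.}\label{Tbl1}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}\hline
Parameter&$a$&From \eqref{rho}&From \eqref{unif}&$h=2^{-6}$&$h=2^{-7}$\\ \hline
$\alpha^*$ (ASSS)&$1/3$&58.8&58.8&56&57\\
$\alpha_{est}$&$1/2$&78.2&47.0&45&46\\
Experimental optimum in \cite{SP}&$0.82$&117&40.4&40&40\\
$\theta h^2$&$1$&139&39.9&--&--\\ \hline
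\end{tabular}
\end{table}

On the finer mesh, the visible spectrum reproduces all three counts to within two iterations. Our results do not assert that $a=1$ is exactly optimal at these mesh sizes.

For a second example, cut each square of the grid along both diagonals and use linear elements. Then
\[
M_0=\frac16\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad\Sigma_1=\Big\{\frac{2\pm\sqrt2}6\Big\}.
\]
By \eqref{aopt}, $a_{opt}=\sqrt2/6$, with $\eta_*=\sqrt{2-\sqrt2}\approx0.765$. To illustrate Theorem \ref{T3}, take $a=1/2$, $y_d=\sin\pi x_1\sin\pi x_2$ and $\nu/\theta=\pi^{-4}\approx10^{-2}$. Then $\tau_0=1$, $\gamma=1/3$ and
\[
p_0=\frac{11}{23},\qquad p_1=\frac{358+116i}{1587},\qquad p_2=\frac{10428+6986i}{109503}.
\]
Conditions \eqref{nd} hold, and \eqref{q} gives $q_0\approx4.1061$ and $q_1\approx-4.7044$. In the variables of Lemma \ref{L1}, the second GMRES iterate tends to about $(0.1862-0.4155i)y_d$, while the solution tends to $(0.2-0.4i)y_d$. The preconditioned residual tends to zero and the error tends to about $4.6\%$.

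\section{Conclusion}
We have identified the mesh limit of the BASI method for a fixed real target. Its worst-case convergence factor and its optimal parameter depend only on the visible spectrum of the mass matrix. This explains why the Frobenius norm estimate beats the minimizer of the spectral radius on uniform grids, and it shows that the advantage disappears in the limit on slightly randomized grids. The same limit shows that GMRES with BASI as a left preconditioner can report convergence at a wrong solution. We proved this for homogeneous limits and eigenfunction targets, without a rate in $h$. The behaviour of GMRES for general targets remains open.

\end{document}
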